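# The sequence length needed to resolve a phylogeny with arbitrary long and short branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many sites are needed to recover an evolutionary tree from aligned sequences? For four taxa with a short interior edge of length $l_0$ and one long pendant edge of length $L$, Martyn and Steel obtained a lower bound of the form $Ce^{bL}/l_0^2$. We determine the requirement for every binary tree, with no restriction on its branch lengths, under every irreducible reversible finite-state model. The answer is an explicit function of the branch lengths multiplied by $\log(1/\epsilon)$, where $\epsilon$ is the error probability. It is tight up to a factor that depends only on the model and the number of taxa. Maximum likelihood attains it without knowing the branch lengths or the rate matrix. For one long branch, the correct exponent $b$ is twice the spectral gap. A second long branch doubles this exponent if it is adjacent to the first, but leaves it unchanged if it lies across the interior edge. We also prove a quadratic law for deep divergences conjectured by Fischer and Steel.

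## 1. Background

Sequence data can fail to resolve a tree for two opposite reasons. A short interior edge records few substitutions, while a long edge records so many that earlier ones are overwritten. Here we ask how these effects combine when every edge may have any length.

Fischer and Steel (2009) studied a four-taxon tree whose pendant edges are all $\mu$ times as long as its interior edge. Under the symmetric two-state model, they showed that order $\mu^2$ sites are necessary, and that this many suffice at a suitable substitution rate. They conjectured the same behaviour for all finite-state reversible models. For those models they proved a lower bound of the form $Ce^{bL}/l_0^2$, where $l_0$ is the interior length and all four pendant lengths are at least $L$.

Martyn and Steel (2012, Theorem 3.1) showed that one long pendant edge is enough for a bound of this form, provided that the three branches of the remaining tree have lengths bounded away from zero. They did not identify the best exponent $b$. Their accompanying upper bound is quoted from Erdős et al. (1999b), without a comparison of the two exponents.

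Other work on four taxa includes the signal-and-noise predictions of Su and Townsend (2015) for unequal branches. Steel and Leuenberger (2017) analysed the Kullback–Leibler separation from a star tree with the same pendant lengths. For larger trees, Daskalakis et al. (2011) and Gronau et al. (2012) gave sufficient conditions for recovering edges in terms of their length and depth. Roch and Sly (2017) showed how the requirement of maximum likelihood grows with the number of taxa, for symmetric models with bounded, discretized branch lengths. To our knowledge, matching bounds that hold for all branch lengths under a general reversible model have not been given, even for four taxa.

We provide such bounds for any fixed number of taxa. Each interior edge is assigned a cost built from three quantities: its own length, the distances to the nearest taxa around it, and the ease with which changes on other edges can imitate its split. The largest cost determines the sequence length. After proving this, we return to the settings of Martyn and Steel and of Fischer and Steel. We also settle the order of the one-outgroup problem for non-reversible processes.

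## 2. Preliminaries

By a *tree* we mean an unrooted binary tree on a fixed set of $n\ge4$ leaves, with a length $\ell(f)>0$ on each edge $f$. We write $d_{ij}$ for the length of the path between $i$ and $j$. A tree *displays* $12|34$ if some edge separates leaves $1,2$ from leaves $3,4$.

Sites evolve independently under a stationary, irreducible, reversible Markov process on a finite set $G$ of at least two states. Let $Q$ be its rate matrix, $\pi$ its stationary distribution, and $P_t=e^{tQ}$ the transition matrix on an edge of length $t$. The *spectral gap* $\lambda$ is the smallest non-zero eigenvalue of $-Q$.

*Maximum likelihood* (ML) returns a topology for which the supremum of the likelihood is largest. The supremum is over all positive branch lengths and all irreducible reversible rate matrices on $G$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $n$ and $Q$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The choice of norm $\|\cdot\|$ on vectors and matrices affects only such constants. Throughout,
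$$\bar t=\min\{t,1\}.$$

Write $x\sim y$ if $x\neq y$ and $Q(x,y)>0$, and let $r(x,y)$ be the distance in the resulting connected undirected graph. For all $t>0$,
$$P_t(x,y)\asymp \bar t^{\,r(x,y)},\qquad |P_t(x,y)-\pi_y|\lesssim e^{-\lambda t},\qquad P_t(x,x)\ge\pi_x. \tag{1}$$
The last two statements follow from the spectral decomposition of $Q$. The first follows from the Taylor series at $t=0$, positivity for $t>0$, and convergence to $\pi$.

### 2.1. From Hellinger distance to sequence length

For distributions $p,p'$ on a finite set $U$, the Hellinger distance $h=d_H(p,p')$ is given by $h^2=\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\sum_{s\in\mathcal E}|p_s-p'_s|\le 2h\sqrt{p(\mathcal E)}+h^2. \tag{2}$$
The use of $d_H$ to bound sequence length follows Steel and Székely (2002). We need two standard estimates, which we prove for completeness.

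**Lemma 2.1.** *Suppose that $k$ independent samples are observed.*

*(i) Let $h=d_H(p,p')$ and $\tau=1-h^2/2>0$. If a test between $p$ and $p'$ has both error probabilities at most $\epsilon<1/2$, then*
$$k\ge \frac{\tau}{h^2}\log\frac1{4\epsilon(1-\epsilon)}.$$

*(ii) Suppose that the samples come from $p$, and that $d_H(p,p')\ge h$ for all $p'$ in a family $\mathcal P$. The probability that the supremum of the likelihood over $\mathcal P$ is at least the likelihood of $p$ is at most $2|U|\exp(-kh^2/(4|U|))$.*

*Proof.* (i) We have $\tau=\sum_s\sqrt{p_sp'_s}$, and the corresponding sum for $k$ samples is $\tau^k$. If the error probabilities are $\epsilon_1$ and $\epsilon_2$, then Cauchy–Schwarz gives
$$\tau^k\le\sqrt{\epsilon_1(1-\epsilon_2)}+\sqrt{\epsilon_2(1-\epsilon_1)}\le2\sqrt{\epsilon(1-\epsilon)}.$$
Now use $-\log\tau\le h^2/(2\tau)$.

(ii) Let $\hat p$ be the empirical distribution. On the event in question, $\inf_{\mathcal P}\mathrm{KL}(\hat p\|p')\le \mathrm{KL}(\hat p\|p)$. Since $d_H^2\le\mathrm{KL}$, the triangle inequality gives $\mathrm{KL}(\hat p\|p)\ge h^2/4$. This divergence is the sum of the $|U|$ non-negative terms $\hat p_s\log(\hat p_s/p_s)-\hat p_s+p_s$. By the binomial Chernoff bounds, each term is at least $t$ with probability at most $2e^{-kt}$. Take $t=h^2/(4|U|)$. $\square$

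For two trees under the same $Q$ we always have $\tau\gtrsim1$. Indeed, by (1), each tree assigns state $x$ to all leaves with probability at least $\pi_x^{2n-2}$.

## 3. Matching bounds on the required sequence length

A *limb* at an interior vertex $v$ consists of an edge at $v$, called its *stem*, together with everything beyond that edge. Its *depth* is the distance from $v$ to its nearest leaf.

Let $e=uv$ be an interior edge of length $l_0$. Number the two limbs at $u$ that avoid $e$ as $1,2$, and those at $v$ as $3,4$, so that their depths satisfy $l_1\le l_2$ and $l_3\le l_4$. Put
$$D_e=\max\{l_1+l_2,\ \ l_3+l_4,\ \ l_1+l_4-l_0,\ \ l_2+l_3-l_0\}.$$

The *weight* of a set $E$ of edges is $\prod_{f\in E}\min\{\ell(f),1\}$. Let $V_e$ be the largest weight of a set of edges whose removal separates every leaf on one side of $e$ from every leaf on the other. Thus $\bar l_0\le V_e\le1$, and for four taxa
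$$V_e=\max\{\bar l_0,\ \bar l_1\bar l_2,\ \bar l_3\bar l_4\}.$$
Finally, define
$$K_e=\frac{V_e\,\exp(2\lambda D_e)}{\bar l_0^{\,2}},\qquad K(T)=\max_{e\ \mathrm{interior}}K_e .$$

**Theorem 3.1.** *There are constants $c_1,c_2>0$, depending only on $n$ and $Q$, such that the following holds for every tree $T$, whatever its branch lengths, and every $\epsilon\in(0,1/2)$.*

*(a) There is a tree $T'$ of a different topology such that any method that is correct with probability at least $1-\epsilon$ on both $T$ and $T'$, under $Q$, requires*
$$k\ge c_1K(T)\log\frac1{4\epsilon(1-\epsilon)}.$$

*(b) ML returns the topology of $T$ with probability at least $1-\epsilon$ whenever*
$$k\ge c_2K(T)\log(1/\epsilon).$$

For $\epsilon\le1/4$ the two bounds have the same order. A lower bound for an individual tree must involve a rival, since a method that always outputs that tree needs no data. Here the rival depends on $T$ and may have different branch lengths. So $K(T)$ measures the data needed to tell $T$ apart from all trees of other topologies.

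The following table gives some four-taxon cases, with $l_0\le1$ and $t\le 1\le L$.

| $(l_1,l_2;\,l_3,l_4)$ | Configuration | Order of $K(T)$ |
|---|---|---|
| $(1,1;1,L)$ | one long branch | $e^{2\lambda L}/l_0^2$ |
| $(1,L;1,L)$ | two long branches, separated | $e^{2\lambda L}/l_0^2$ |
| $(1,1;L,L)$ | two long branches, adjacent | $e^{4\lambda L}/l_0^2$ |
| $(L,L;L,L)$ | four long branches | $e^{4\lambda L}/l_0^2$ |
| $(l_0,l_0;l_0,L)$ | very recent radiation, distant outgroup | $e^{2\lambda L}/l_0$ |
| $(t,t;t,t)$ | all branches short | $1/l_0+t^2/l_0^2$ |

Let $p$ be the distribution of site patterns on $T$ under $Q$. The theorem follows by applying the two parts of Lemma 2.1 to the next two propositions.

**Proposition 3.2.** *Some tree of a different topology from $T$ has, under $Q$, a pattern distribution $p'$ with $d_H^2(p,p')\lesssim1/K(T)$.*

**Proposition 3.3.** *Every tree $T'$ of a different topology from $T$, under every irreducible reversible rate matrix $Q'$ on $G$, has a pattern distribution $p'$ with $d_H^2(p,p')\gtrsim1/K(T)$.*

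### 3.1. Collapsing an edge

Like Martyn and Steel, we compare $T$ with an unresolved tree. To obtain a sharp bound, we adjust the neighbouring branch lengths during the collapse so that the largest terms cancel.

For a limb $A$ at $v$, let $l_A$ be its depth, and let $w_A$ be the largest weight of an edge set separating $v$ from all leaves of $A$. Suppose that the stem has length $t$. Then $w_A=\bar t$ if the stem is pendant, and $w_A=\max\{\bar t,w_{A'}w_{A''}\}$ if it leads to limbs $A',A''$. Each path from $v$ to a leaf of $A$ contains an edge of length at least $l_A/n$, so
$$w_A\ge(\bar l_A/n)^n. \tag{3}$$

If $A,B,C$ are the three limbs at $v$, put $V_C=\max\{w_C,w_Aw_B\}$, and define $V_A,V_B$ similarly. An edge set separates the leaves of $C$ from the other leaves exactly when it separates $v$ from one of these two groups. Hence $V_C=V_e$ when the stem of $C$ is an interior edge $e$, and
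$$V_e=\max\{\bar l_0,\ w_1w_2,\ w_3w_4\}. \tag{4}$$

Fix a site pattern $s$. Let $F_A(x)$ be the probability of its restriction to the leaves of $A$, given state $x$ at $v$.

**Lemma 3.4.** *If $x\sim y$, then*
$$F_A(y)\gtrsim w_AF_A(x)\qquad\text{and}\qquad |F_A(x)-F_A(y)|\lesssim e^{-\lambda l_A}\big(F_A(x)+F_A(y)\big).$$

*Proof.* We use induction on the number of leaves of $A$. Write $F_A=P_tH$, where $H$ is the indicator of a state if the stem is pendant, and $H=F_{A'}F_{A''}$ otherwise.

By (1), $P_t(y,z)\gtrsim\bar tP_t(x,z)$ for all $z$, so $F_A(y)\gtrsim\bar tF_A(x)$. This proves the first inequality unless $w:=w_{A'}w_{A''}>\bar t$. In that case, induction gives $H(z)\lesssim w^{-r(x,z)}H(x)$, and so
$$F_A(x)\lesssim\sum_z(\bar t/w)^{r(x,z)}H(x)\lesssim H(x)\lesssim H(y)/w\lesssim F_A(y)/w.$$

For the second inequality, put $\sigma(F)=1-\min F/\max F$. Then $\sigma(FF')\le\sigma(F)+\sigma(F')$. Also, by (1),
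$$\max P_tH-\min P_tH\lesssim e^{-\lambda t}(\max H-\min H),\qquad \max P_tH\gtrsim\max H.$$
Thus $\sigma(P_tH)\lesssim e^{-\lambda t}\sigma(H)$. Induction gives $\sigma(F_A)\lesssim e^{-\lambda l_A}$, which implies the claim. $\square$

Let $\partial_A$ denote differentiation with respect to the stem length of $A$. For a linear combination $\partial$ of such derivatives, let $I(\partial)=\sum_s(\partial p_s)^2/p_s$ be the Fisher information. The function $\sqrt I$ is a seminorm. The Hellinger distance between the ends of a path of branch lengths is at most $\frac12\int\sqrt I$ along that path.

**Lemma 3.5.** *If $A,B,C$ are the limbs at an interior vertex, then*
$$I(\partial_C)\lesssim\frac1{V_C},\qquad I(\partial_A+\partial_B-\partial_C)\lesssim\frac{e^{-2\lambda(l_A+l_B)}}{\min\{V_A,V_B,V_C\}}.$$

*Proof.* We have $p_s=\sum_x\pi_xF_A(x)F_B(x)F_C(x)$ and $\partial_CF_C=QF_C$. For $x\sim y$, applying Lemma 3.4 either to $C$ or to both $A$ and $B$ gives
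$$F_A(x)F_B(x)F_C(y)\lesssim p_s/V_C. \tag{5}$$
This also holds when $x=y$, and with the limbs permuted. Moreover, each product $F_A(x)F_B(y)F_C(z)$ sums to $1$ over $s$. Thus $|\partial_Cp_s|\lesssim p_s/V_C$ and $\sum_s|\partial_Cp_s|\lesssim1$. The first bound follows from
$$I(\partial)\le\max_s\frac{|\partial p_s|}{p_s}\cdot\sum_s|\partial p_s|. \tag{6}$$

Now take $\partial=\partial_A+\partial_B-\partial_C$. By reversibility, $\partial_Cp_s=\sum_x\pi_xF_C(x)\,[Q(F_AF_B)](x)$. Therefore
$$\partial p_s=-\sum_x\sum_{y\sim x}\pi_xQ(x,y)F_C(x)\big(F_A(y)-F_A(x)\big)\big(F_B(y)-F_B(x)\big).$$
Bound the two differences by Lemma 3.4 and expand the product. This bounds $|\partial p_s|$ by a constant times $e^{-\lambda(l_A+l_B)}$ times a sum of products of the type in (5). Each such product is $\lesssim p_s/\min\{V_A,V_B,V_C\}$ and sums to $1$ over $s$. Now apply (6). $\square$

*Proof of Proposition 3.2.* Choose $e=uv$ with $K_e=K(T)$, and write $D=D_e$. It suffices to collapse one interior edge at Hellinger cost
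$$\lesssim K_e^{-1/2}=\bar l_0e^{-\lambda D}/\sqrt{V_e}.$$
We can then resolve the resulting vertex in a different way, using an arbitrarily short edge.

When $e$ is being shrunk, let $t\in(0,l_0]$ be its current length and $V_e(t)$ the current value of (4).

Suppose first that $D\le2$. If $l_0\ge1$, then $K_e\lesssim1$ and any rival will do. Otherwise shrink $e$ alone. Then $V_e(t)\ge(t/l_0)V_e$, so by Lemma 3.5 the cost is
$$\lesssim\int_0^{l_0}\sqrt{l_0/(tV_e)}\,dt=2l_0/\sqrt{V_e}.$$

Now let $D>2$. By exchanging the two ends of $e$, we may assume that $D=l_3+l_4$ or $D=l_1+l_4-l_0$. In Cases 1 and 2 below, limbs 1 and 2 are unchanged, stem 3 is lengthened, and limb 4 keeps depth at least $1$. So $w_4\gtrsim1$ throughout, by (3). Each of the three $V$-values at $v$ is at least $w_4V_e(t)$. By (4), their minimum is therefore
$$\gtrsim(\bar t/\bar l_0)V_e. \tag{7}$$

*Case 1: $D=l_3+l_4$.* Here $l_4>1$. While shrinking $e$, lengthen stems 3 and 4 by $l_0-t$. By Lemma 3.5 and (7), the cost is
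$$\lesssim\frac{e^{-\lambda D}}{\sqrt{V_e}}\int_0^{l_0}e^{-2\lambda(l_0-t)}\sqrt{\bar l_0/\bar t}\,dt\lesssim\frac{\bar l_0e^{-\lambda D}}{\sqrt{V_e}}.$$

In the remaining cases $D=l_1+l_4-l_0$. Since $D\ge l_1+l_2\ge2l_1$, we have $l_4-l_0\ge D/2>1$. Let $f$ be the stem of limb 4.

*Case 2: $\ell(f)>l_0$.* While shrinking $e$, shorten $f$ by $l_0-t$ and lengthen stem 3 by $l_0-t$. The limbs at $v$ with stems $e$ and $f$ then have depths summing to $D+2t$. The estimate of Case 1 applies, with $e^{-2\lambda t}$ in place of $e^{-2\lambda(l_0-t)}$.

*Case 3: $\ell(f)\le l_0$.* Then $f$ is interior, and both limbs beyond it have depth at least $l_4-l_0\ge D/2>1$. Collapse $f$ instead of $e$, lengthening the stems of these two limbs at the same rate. By (3), all three $V$-values at their common vertex stay $\gtrsim1$. The cost is
$$\lesssim e^{-\lambda D}\int_0^{\ell(f)}e^{-2\lambda t}\,dt\lesssim\bar l_0e^{-\lambda D},$$
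which suffices because $V_e\le1$. $\square$

### 3.2. Excluding the other topologies

For each interior edge $e$, choose a nearest leaf in each of its four limbs, breaking ties by a fixed order on the leaves. Call these leaves $1,2,3,4$, and let $q_e=12|34$. The next lemma is a weighted form of the representative-quartet argument of Erdős et al. (1999a).

**Lemma 3.6.** *A tree $T'$ that displays every $q_e$ has the topology of $T$.*

*Proof.* Use induction on $n$, starting with the trivial case of three leaves. Let $a,b$ be leaves of $T$ with a common neighbour, where $a$ is preferred under the rule above. Let $e$ be the third edge at that neighbour. Then $b$ occurs only in $q_e=ab|cd$, and the other quartets are the chosen quartets of $T$ with $b$ deleted.

By induction, $T$ and $T'$ agree after deleting $b$. In this smaller tree, the paths joining $a,c,d$ meet at the neighbour of $a$. Displaying $ab|cd$ therefore forces $b$ to attach to the pendant edge of $a$. $\square$

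*Proof of Proposition 3.3.* Let $h=d_H(p,p')$, and use primes for quantities belonging to $(T',Q')$. By Lemma 3.6, there is an edge $e$ of $T$ such that $T'$ does not display $q_e=12|34$. Put
$$D=D_e,\qquad\eta=he^{\lambda D}.$$
We will choose small constants $0<c\le\kappa<1$ depending only on $n$ and $Q$, first $\kappa$ and then $c$. Implied constants below depend on neither.

Suppose, for a contradiction, that $h\le cK_e^{-1/2}$. Since $V_e\ge\bar l_0$,
$$h\le\eta\le c\,\bar l_0/\sqrt{V_e}\le c\sqrt{\bar l_0}\le\kappa. \tag{8}$$
In particular, by (2), we may assume that $\pi'_x\ge\pi_x/2$ for all $x$.

Let $\chi_i$ denote the state at $i$. The matrix
$$M_{ij}(x,y)=\mathbb P(\chi_i=x,\chi_j=y)/\sqrt{\pi_x\pi_y}$$
is symmetric and similar to $P_{d_{ij}}$. Its second largest eigenvalue is $\rho_{ij}=e^{-\lambda d_{ij}}$. (Distances based on this eigenvalue also appear in Roch, 2011.) By (2) and Weyl's inequality,
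$$\|M_{ij}-M'_{ij}\|\lesssim h,\qquad|\rho_{ij}-\rho'_{ij}|\lesssim h. \tag{9}$$

Put $\Sigma=l_1+l_2+l_3+l_4$ and
$$\Phi=\rho_{12}\rho_{34}-\rho_{14}\rho_{23}=e^{-\lambda\Sigma}(1-e^{-2\lambda l_0}).$$
As $T'$ does not display $12|34$, the four-point condition gives $d'_{12}+d'_{34}\ge d'_{14}+d'_{23}$. Hence $\Phi'\le0$.

By the definition of $D$, the largest of $\rho_{12},\rho_{34},\rho_{14},\rho_{23}$ is $\rho=e^{-\lambda(\Sigma-D)}$. Since $D\ge\Sigma/2$, we have $h\le e^{-\lambda D}\le\rho$. Thus (9) gives
$$\bar l_0e^{-\lambda\Sigma}\lesssim\Phi-\Phi'\lesssim h\rho+h^2\lesssim h\rho=\eta e^{-\lambda\Sigma}.$$
Together with (8), this yields $\sqrt{V_e}\lesssim c$.

Suppose that some edge on the path from 1 to 3 in $T$ is longer than $\kappa$. Then $l_0>\kappa$, or $l_2\ge l_1>\kappa$, or $l_4\ge l_3>\kappa$. By (3) and (4), $V_e\ge(\kappa/n)^{2n}$. This is a contradiction when $c$ is small enough. The next subsection treats the remaining case.

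### 3.3. Handling a path of short edges

Assume now that every edge on the path from 1 to 3 has length at most $\kappa$. Here $V_e$ may be very small, and four taxa need not carry enough information (see Section 4.3). We therefore use all the nearby leaves.

Let $Y$ be the set of leaves joined to leaf 1 in $T$ by edges of length at most $\kappa$, so that $1,3\in Y$. Let $S$ and $S'$ be the subtrees of $T$ and $T'$ spanned by $Y$, rooted at 1.

The letter $J$ will denote a non-empty subset of $Y\setminus\{1\}$. Let $W_J$ be the largest weight of an edge set of $T$ separating $J$ from $Y\setminus J$. Such a set contains an edge of $S$, so $W_J\le\kappa$.

Say that $J_1,\dots,J_m$ *resolve* $J$ if, for every $i\in J$ and $j\in Y\setminus J$, one of these sets contains exactly one of $i,j$. In that case the union of separating edge sets for $J_1,\dots,J_m$ is a separating set for $J$, and so
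$$W_{J_1}\cdots W_{J_m}\le W_J. \tag{10}$$

Fix $z\in\{2,4\}$. In each of $S$ and $S'$, attach an extra label $*$ to the vertex nearest to $z$; this is $z$ itself if $z\in Y$. The *cluster* of an edge of $S$ or $S'$ is the set of labels in $Y\cup\{*\}$ that it separates from 1. Every cluster has the form $J$ or $J^*=J\cup\{*\}$.

For each set $B$ of one of these forms, let $R_B$ be $Q$ times the total length of the edges of $S$ with cluster $B$. This is zero if there are no such edges. Define $R'_B$ in the same way from $Q'$ and $S'$, and put $\Delta_B=R'_B-R_B$.

**Lemma 3.7.** *If $\kappa$ is small enough, then for every $J$ and each $B\in\{J,J^*\}$,*
$$\|\Delta_B\|\lesssim\eta\sqrt{W_J}+\eta^2.$$

*Proof.* **Step 1: all the matrices are small.** An edge of $S$ with cluster $B$ separates $J$ from $Y\setminus J$ by itself. Hence $\|R_B\|\lesssim W_J\le\kappa$.

For $j\in J$, (8) and (9) give $\|M'_{1j}-\mathrm{Id}\|\lesssim\kappa$. The matrix $M'_{1j}$ is the exponential of the symmetric matrix $d'_{1j}\,\mathrm{diag}(\pi')^{1/2}Q'\,\mathrm{diag}(\pi')^{-1/2}$. Taking logarithms of its eigenvalues shows that $\|d'_{1j}Q'\|\lesssim\kappa$. Hence $\|R'_B\|\lesssim\kappa$.

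Let $\zeta\ge0$ be the least number such that
$$\|\Delta_B\|\le\zeta\omega_J,\qquad\text{where }\omega_J=\sqrt{W_J}+\zeta, \tag{11}$$
for all $J$ and $B\in\{J,J^*\}$. We must show that $\zeta\lesssim\eta$, so we may assume that $\zeta>\eta$. Equality holds somewhere in (11), and hence $\zeta^2\lesssim\kappa$. It follows that
$$\omega_J\lesssim\sqrt\kappa,\qquad\|R_B\|,\ \|R'_B\|\lesssim\omega_J^2. \tag{12}$$
If $J_1,\dots,J_m$ resolve $J$, with $m$ bounded in terms of $n$, then expanding the product and using (10) gives
$$\omega_{J_1}\cdots\omega_{J_m}\lesssim\omega_J. \tag{13}$$

**Step 2: two observable quantities.** Choose $\phi$ with $Q\phi=-\lambda\phi$ and $\max|\phi|=1$. Let $d$ be the distance from $*$ to $z$ in $T$. Both ends of $e$ lie in $S$, so $d\le l_z\le D$. Put $Z=e^{\lambda d}\phi(\chi_z)$, so that $|Z|\le e^{\lambda D}$.

On $T$, the expectation of $Z$ given the states on $S$ is $\phi(\chi_*)$. On $T'$, its expectation given the states on $S'$ is $\phi'(\chi_*)$ for some function $\phi'$.

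Conditioning on $\chi_1=x$ restricts and renormalizes the vectors $\sqrt p$ and $\sqrt{p'}$. The two conditional distributions are therefore at Hellinger distance at most $2h/\sqrt{\pi_x}$.

As functions of $x$, the two conditional means of $Z$ are $e^R\phi$ and $e^{R'}\phi'$, where $R=\sum_JR_{J^*}$ and $R'=\sum_JR'_{J^*}$. By (2), they differ by $\lesssim\eta$. Since $R,R'$ are bounded and $\|R-R'\|\lesssim\zeta$, multiplying by $e^{-R'}$ gives
$$\|\phi'-\phi\|\lesssim\zeta. \tag{14}$$

Now fix $J$ and states $x\ne y$. Let $\mathcal E$ be the event that all leaves in $J$ have state $y$ and all leaves in $Y\setminus J$ have state $x$. Put
$$\alpha=\mathbb P(\mathcal E\mid\chi_1=x),\qquad\beta=\mathbb E(Z\mathbf 1_{\mathcal E}\mid\chi_1=x).$$
On $\mathcal E$, the edges whose ends have different states separate $J$ from $Y\setminus J$. The probability that the ends of every edge in a given set differ is at most a constant times the weight of that set. So $\alpha\lesssim W_J$, and (2) gives
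$$|\alpha-\alpha'|+|\beta-\beta'|\lesssim\eta\sqrt{W_J}+\eta^2\le\eta\,\omega_J. \tag{15}$$

**Step 3: an expansion common to both trees.** We write the distribution as a product of operators indexed by clusters. This device is due to Sumner et al. (2012).

Put $N_B=e^{R_B}-\mathrm{Id}$. Define a linear operator $\mathcal N_B$ on signed measures on $G^{Y\cup\{*\}}$ as follows. It sends a pattern that is not constant on $B$ to zero. It sends a pattern equal to $a$ on $B$ to the sum over $b\in G$ of $N_B(a,b)$ times the pattern obtained by writing $b$ throughout $B$.

Start with the constant pattern $x$, and apply all the operators $\mathrm{Id}+\mathcal N_B$ in a fixed order of non-increasing $|B|$. The result is the law of the labelled states of $S$ given $\chi_1=x$. Indeed, sets that are not clusters act trivially. Clusters are nested or disjoint, so the pattern is constant on each cluster when its turn comes, and the operator then applies the transition matrix $e^{R_B}$. The same formula, with primes, holds for $S'$.

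Expand the product. A term indexed by $B_1,\dots,B_m$ is multilinear in $N_{B_1},\dots,N_{B_m}$. It is supported on patterns in which two labels agree unless some $B_i$ contains exactly one of them. It therefore contributes to $\alpha$ or $\beta$ only if the sets $J_i=B_i\cap Y$ resolve $J$. This excludes $m=0$, and for $m=1$ it leaves only $B_1=J$ and $B_1=J^*$. Accordingly, write
$$\begin{aligned}\alpha&=R_J(x,y)+R_{J^*}(x,y)+\alpha_1,\\ \beta&=\phi(x)R_J(x,y)+\phi(y)R_{J^*}(x,y)+\beta_1.\end{aligned}$$
Define $\alpha'_1,\beta'_1$ by the same equations with $\alpha',\beta',R'_B$, keeping $\phi$ unprimed. The differences $\alpha'_1-\alpha_1$ and $\beta'_1-\beta_1$ have three sources, which we bound using (11)–(14).

- Replacing $\phi'$ by $\phi$ in a contributing primed term changes it by $\lesssim\zeta\prod_i\omega_{J_i}^2\lesssim\sqrt\kappa\,\zeta\omega_J$.
- In a term with $m\ge2$, replace the $N'_{B_i}$ by the $N_{B_i}$ one at a time. Each replacement changes it by $\lesssim\zeta\omega_{J_i}\prod_{j\ne i}\omega_{J_j}^2\lesssim\sqrt\kappa\,\zeta\omega_J$.
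- For $m=1$, we have $\|(N'_B-R'_B)-(N_B-R_B)\|\lesssim\kappa\|\Delta_B\|\le\kappa\,\zeta\omega_J$.

Put $\xi_J=(\eta+\sqrt\kappa\,\zeta)\omega_J$. Combining these bounds with (15), we obtain, for all $x\ne y$,
$$|\Delta_J(x,y)+\Delta_{J^*}(x,y)|\lesssim\xi_J,\qquad|\phi(x)\Delta_J(x,y)+\phi(y)\Delta_{J^*}(x,y)|\lesssim\xi_J. \tag{16}$$

**Step 4: solving for the differences.** Rows of rate matrices sum to zero, so (16) gives $\|\Delta_J+\Delta_{J^*}\|\lesssim\xi_J$. Since $\phi$ is not constant, we can fix $x_0\sim y_0$ with $\phi(x_0)\ne\phi(y_0)$. For this pair, (16) gives $|\Delta_{J^*}(x_0,y_0)|\lesssim\xi_J$.

Both $R'_J$ and $R'_{J^*}$ are non-negative multiples of $Q'$. Hence $R'_{J^*}=\theta(R'_J+R'_{J^*})$ for some $\theta\in[0,1]$, and
$$\Delta_{J^*}-\theta(\Delta_J+\Delta_{J^*})=\theta(R_J+R_{J^*})-R_{J^*}.$$
The right side is a scalar multiple of $Q$. The left side shows that its $(x_0,y_0)$ entry has absolute value $\lesssim\xi_J$. As $Q(x_0,y_0)>0$, its norm is also $\lesssim\xi_J$. Therefore $\|\Delta_{J^*}\|$ and $\|\Delta_J\|$ are both $\lesssim\xi_J$.

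Apply this where equality holds in (11). We get $\zeta\lesssim\eta+\sqrt\kappa\,\zeta$, and so $\zeta\lesssim\eta$ once $\kappa$ is small enough. $\square$

*Completion of the proof of Proposition 3.3.* Let $J$ be the set of leaves of $Y$ that $e$ separates from 1, so that $3\in J$. Take an edge set of weight $W_J$ separating $J$ from $Y\setminus J$, and add every edge of $T$ longer than $\kappa$. A path between leaves that passes through $e$ either contains such a long edge or has both ends in $Y$. The enlarged set therefore separates the two sides of $e$, and
$$W_J\le\kappa^{-2n}V_e. \tag{17}$$

Consider the edges of $S$ that separate exactly $J$ from the rest of $Y$. For $z=2,4$, let $t_z$ be the total length of those that lie on the path from 1 to $z$. Define $t'_z$ likewise in $S'$. For each choice of $z$, we have $R_{J^*}=t_zQ$ and $R'_{J^*}=t'_zQ'$.

All of these edges lie on the path from 1 to 3. In $T$, this gives $t_4-t_2=l_0$. In $T'$, an edge on the paths from 1 to both 3 and 4 must also lie on the path from 1 to 2, since $T'$ does not display $12|34$. Hence $t'_4-t'_2\le0$.

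For any $x\sim y$, it follows that
$$l_0Q(x,y)\le\sum_{z\in\{2,4\}}\big|t_zQ(x,y)-t'_zQ'(x,y)\big|.$$
By Lemma 3.7, (8) and (17),
$$l_0\lesssim\eta\sqrt{W_J}+\eta^2\le(c\kappa^{-n}+c^2)\,l_0.$$
This is impossible when $c$ is small enough. Hence $h>cK_e^{-1/2}\ge cK(T)^{-1/2}$. This proves Proposition 3.3, and with it Theorem 3.1. $\square$

## 4. Consequences, extensions and concluding comments

### 4.1. Distant outgroups and deep divergences

Martyn and Steel, and Fischer and Steel, asked for a choice among three specified trees. Our estimates also give the sharp order for those problems. In this subsection and the next, $\epsilon\le1/4$.

In the *outgroup problem*, a three-leaf star has branch lengths in $[\delta,M]$, where $\delta>0$. A fourth taxon is attached by an edge of length $L>0$ to one of the three branches, at distance $l_0\in(0,\delta)$ from the centre. The task is to identify that branch.

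**Corollary 4.1.** *The number of sites necessary and sufficient to solve the outgroup problem with probability at least $1-\epsilon$ has order*
$$\frac{e^{2\lambda L}}{l_0^2}\log\frac1\epsilon .$$
*The constant in the lower bound depends only on $Q$ and $\delta$. That in the upper bound may also depend on $M$.*

*Proof.* Each of the three trees has $D_e\le L+2M$, so Theorem 3.1(b) gives the upper bound.

For the lower bound, slide the attachment point to the centre. Let $A,B,C$ be the limbs at this point, with $A$ leading to the outgroup and $B$ towards the centre. The direction of motion is, up to sign,
$$\partial_B-\partial_C=\tfrac12(\partial_A+\partial_B-\partial_C)-\tfrac12(\partial_A+\partial_C-\partial_B).$$
We have $w_B\ge\bar\delta^2$. Also, $w_A=1$ if $L\ge1$, and $w_C\ge\bar\delta/2$ if $l_0\le\delta/2$. In either case all three $V$-values are bounded below in terms of $\delta$. Lemma 3.5 then bounds the Hellinger cost by a constant times $l_0e^{-\lambda L}$. If $L<1$ and $l_0>\delta/2$, this bound is trivial.

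All three trees slide to the same star. The triangle inequality and Lemma 2.1(i) finish the proof. $\square$

The next result establishes the quadratic law conjectured by Fischer and Steel (2009, Section 4.1). The method attaining it here is ML, whereas their two-state result used parsimony.

**Corollary 4.2.** *Consider the three four-taxon trees with interior length $l_0$ and all pendant lengths $\mu l_0$, where $\mu\ge1$. For every $l_0$, identifying the tree with probability at least $1-\epsilon$ requires $k\gtrsim\mu^2\log(1/\epsilon)$. ML attains this order when $l_0=1/\mu$.*

*Proof.* Put $L=\mu l_0$, and shrink the interior edge to zero. Let $A,B$ be the pendant limbs at one of its ends, and $C$ the third limb. If $L\le1$, then $V_C\ge L^2$, so $I(\partial_C)\lesssim L^{-2}$. If $L>1$, write
$$\partial_C=\tfrac12(\partial_C+\partial_A-\partial_B)+\tfrac12(\partial_C+\partial_B-\partial_A).$$
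Lemma 3.5 then gives $I(\partial_C)\lesssim e^{-4\lambda L}\lesssim L^{-2}$.

Thus all three trees are within Hellinger distance $\lesssim l_0/L=1/\mu$ of the same star, and Lemma 2.1(i) applies. When $l_0=1/\mu$, we have $K(T)=e^{4\lambda}\mu^2$, so Theorem 3.1(b) gives the last claim. $\square$

### 4.2. Dropping reversibility

The outgroup problem also makes sense for a non-reversible process, started from $\pi$ at the centre of the star. Let $Q$ be any known irreducible rate matrix. Let $-\lambda$ be the largest real part of a non-zero eigenvalue, and let $m$ be the size of the largest Jordan block among eigenvalues with that real part.

**Proposition 4.3.** *For $L\ge1$ and all sufficiently small $l_0$, the number of sites necessary and sufficient for the outgroup problem has order*
$$\frac{e^{2\lambda L}}{L^{2m-2}\,l_0^2}\log\frac1\epsilon .$$
*The constants and the threshold for $l_0$ depend only on $Q$, $\delta$ and $M$.*

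*Proof.* Take $l_0\le\delta/2$. All pattern probabilities are then bounded below, so Hellinger distances are comparable to distances in the maximum norm.

Fix a state $z$ at the outgroup. Put $g=P_L(\cdot,z)$, $\gamma_z=\max g-\min g$, and
$$E=P_{l_0}\,\mathrm{diag}(g)\,P_{l_0}^{-1}-\mathrm{diag}(g).$$
Adding a constant to $g$ does not change $E$. Hence
$$E(x,y)=l_0Q(x,y)\big(g(y)-g(x)\big)+O(l_0^2\gamma_z).$$
By irreducibility, for small $l_0$ both $\|E\|$ and $\max_{x\ne y}|E(x,y)|$ have order $l_0\gamma_z$.

Subtract the pattern probabilities for attachment to branch 1 from those for attachment to branch 3. In each of the three remaining coordinates, apply the inverse of the transition matrix of the corresponding branch of the star. This changes norms by a bounded factor, and yields the array
$$\pi_{x_2}\big(\mathbf 1_{x_1=x_2}E(x_2,x_3)-\mathbf 1_{x_2=x_3}E(x_2,x_1)\big).$$
Its entry at $(x,x,y)$, for $x\ne y$, is $\pi_xE(x,y)$. The same argument applies to the other pairs of branches. So all three Hellinger distances have order $l_0\max_z\gamma_z$.

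Finally, $\max_z\gamma_z$ is comparable to $\|P_L-\lim_{t\to\infty}P_t\|$, which has order $L^{m-1}e^{-\lambda L}$ by the Jordan form. Now apply both parts of Lemma 2.1. $\square$

The polynomial factor does occur. The directed three-state cycle with rates $1,1,4$ has $\lambda=3$ and $m=2$. For this process, no single value of $b$ makes $e^{bL}/l_0^2$ the order of both a necessary and a sufficient sequence length.

### 4.3. Adding taxa

Martyn and Steel observed that extra taxa can help by breaking up long edges. Theorem 3.1 shows that they can also help by an unbounded factor when every edge is short.

Join the roots of $((a,b),c)$ and $((a',b'),c')$ by an edge of length $t^3$, where $t$ is small. Give the other two interior edges length $t^2$, and all pendant edges length $t$. The central edge has $V_e=t^3$, and the other two interior edges have $V_e=t^2$. Hence $K(T)\asymp t^{-3}$. In contrast, each four-taxon subtree whose interior edge is exactly the central edge has $V_e\asymp t^2$, and so has $K\asymp t^{-4}$. The whole six-taxon tree therefore needs fewer sites, by a factor of order $1/t$, than any quartet that isolates its central edge.

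The constants in Theorem 3.1 are uniform in the branch lengths, but we have not controlled their dependence on $n$ or $Q$. The theorem thus complements, and does not replace, results such as those of Roch and Sly (2017) in which the number of taxa grows. It would be interesting to find a formula that is uniform in both respects.
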